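# Local Steps Restore Acceleration Beyond Euclidean Geometry: Decentralized Optimization and the UMD Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

For smooth convex problems in Euclidean space, local computation saves communication only when the nodes hold similar losses. We show that this fails in other norms, and we identify the quantity that governs communication in a general norm: its unconditional martingale difference (UMD) constant $\beta$.

We propose Burkholder Proximal Decentralized Optimization (BPDO), which sends two vectors per message. On a network of diameter $d_{\mathcal G}$ and a domain of diameter $D$, its accelerated version needs essentially $\beta d_{\mathcal G}\sqrt{LD^2/\epsilon}$ rounds for $L$-smooth losses and $\beta d_{\mathcal G}GD/\epsilon$ rounds for $G$-Lipschitz losses, however different the losses are. Every $\ell_p$ and Schatten norm in dimension $d$, including the max norm and the spectral norm, has $\beta=\mathcal O(\log d)$. Communication can therefore be fully accelerated even where gradient complexity provably cannot, and no extra gradients are needed. We also prove that the Lipschitz bound, including the factor $\beta$, is tight up to an absolute constant for arbitrary randomized protocols.

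## 1. Introduction

In decentralized optimization, $n$ nodes minimize the average of their private losses while talking only to their neighbors. A communication round usually costs far more than a gradient, so a basic question is how much communication can be replaced by local work.

In Euclidean space the answer is well understood. If the losses are smooth, convex and unrelated, local work does not help: averaging the gradients of an accelerated method is already optimal (Arjevani & Shamir, 2015; Scaman et al., 2017). Savings require similar losses. With Accelerated-SPDO, Takezawa et al. (2025) showed that these savings need not cost any extra gradients.

Many problems are not Euclidean. Box constraints call for the $\ell_\infty$ norm, probability vectors for the $\ell_1$ norm, and matrix variables for the spectral or nuclear norm. Euclidean methods then lose a power of the dimension. Non-Euclidean first-order methods avoid this loss but can have worse rates. In particular, no first-order method accelerates on a high-dimensional $\ell_\infty$ or spectral ball (Guzmán & Nemirovski, 2015).

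This leads to our question: *In a general norm, how many communication rounds are needed, and can that number be reached without extra gradient computations?* The answer depends on a classical invariant of Banach spaces, the UMD constant $\beta$. Table 1 summarizes the results for $\ell_p$ norms. Our contributions are as follows.

- We propose **BPDO** and **Accelerated-BPDO**. In every norm, the latter attains the Euclidean communication complexities for smooth and for Lipschitz losses, multiplied by $\beta$.
- Its gradient complexity is that of the optimal single-machine method in every high-dimensional $\ell_p$ and Schatten-$p$ space with $p\ge2$.
- Consequently, local steps save a polynomial factor in communication for smooth losses with no similarity at all. In the max norm and the spectral norm, the number of rounds drops from about $1/\epsilon$ to about $1/\sqrt\epsilon$.
- For every normed space $X$, we prove a matching lower bound for Lipschitz losses on the spaces $\ell_2^m(X)$, which have the same UMD constant as $X$. It needs no span assumption and allows unlimited local computation.

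**Table 1.** Complexities in the $\ell_p$ norm, $2\le p\le\infty$, for unrelated convex losses. Here $\chi=LD^2/\epsilon$ and $\bar p=\min\{p,\log d\}$. Network factors and additive logarithms are omitted.

| Losses | Algorithm | # Communication | # Computation |
|---|---|---|---|
| Smooth | Accelerated-SPDO (Takezawa et al., 2025) | $\tilde{\mathcal O}(d^{\frac12-\frac1p}\sqrt\chi)$ | $\mathcal O(d^{\frac12-\frac1p}\sqrt\chi)$ |
| | Nemirovski & Nesterov (1985), averaged gradients | $\mathcal O(\chi^{\frac p{p+2}})$ | $\mathcal O(\chi^{\frac p{p+2}})$ |
| | **Accelerated-BPDO [new]** | $\mathcal O(\bar p\sqrt\chi)$ | $\mathcal O(\chi^{\frac p{p+2}})$ |
| | Lower bound$^{(a)}$ | $\Omega(\sqrt\chi)$ | $\tilde\Omega(\chi^{\frac p{p+2}})$ |
| Lipschitz | Communication sliding (Lan et al., 2020) | $\mathcal O(d^{\frac12-\frac1p}GD/\epsilon)$ | $\mathcal O(d^{1-\frac2p}(GD/\epsilon)^2)$ |
| | Mirror descent, averaged gradients$^{(b)}$ | $\mathcal O(GD/\epsilon)^p$ | $\mathcal O(GD/\epsilon)^p$ |
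| | **Accelerated-BPDO [new]**$^{(b)}$ | $\mathcal O(\bar p\,GD/\epsilon)$ | $\mathcal O(GD/\epsilon)^p$ |

(a) In high dimension, by Theorem 3 and the single-machine bound of Guzmán & Nemirovski (2015). (b) Entries with exponent $p$ require $p<\infty$.

**Notation:** $X=(\mathbb R^d,\|\cdot\|)$ is a normed space with dual norm $\|\cdot\|_*$ and unit ball $\mathbb B$. We write $\phi^*$ for the convex conjugate of $\phi$. The space $\ell_2^m(X)$ is $X^m$ with the norm $(\frac1m\sum_j\|x_j\|^2)^{1/2}$. A tilde hides logarithmic factors.

## 2. Related Work

**Decentralized Optimization:** Local subproblems with a gradient correction go back to DANE (Shamir et al., 2014). Sun et al. (2022), Tian et al. (2022) and Takezawa et al. (2025) developed them for networks. Scaman et al. (2018) and Lan et al. (2020) obtained $\mathcal O(1/\epsilon)$ rounds for Lipschitz losses in Euclidean space. We borrow the gradient correction and the idea of sliding, in which gradients and messages are counted separately.

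**Non-Euclidean Methods:** Martingale inequalities characterize the rates of mirror descent (Srebro et al., 2011). Foster et al. (2017) used UMD spaces and Burkholder functions for adaptive online learning. The closest algorithmic precursor of our work is area convexity (Sherman, 2017), which solves bilinear box-simplex games at rate $\tilde{\mathcal O}(1/\epsilon)$ by regularizing the primal and dual variables jointly. Jambulapati & Tian (2023) extended it to box-spectraplex games. These two works treat bilinear objectives in particular geometries, whereas we treat arbitrary convex losses and arbitrary norms.

Our regularizer is built by the method of Burkholder (1981). Its existence is a quantitative case of a theorem of Kalton et al. (2008), who characterized the quadratic forms that are differences of convex functions. Its use for splitting, the resulting complexities and the converse are, to our knowledge, new.

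**Lower Bounds:** The multi-round bounds of Arjevani & Shamir (2015) and Scaman et al. (2017) restrict the form of the iterates. We instead reduce from pointer chasing (Nisan & Wigderson, 1993; Mao et al., 2025). Assadi et al. (2019) used related round-elimination arguments for low-dimensional linear programs.

## 3. Problem Setup

We study
$$
\min_{x\in\mathcal K}f(x),\qquad f:=\frac1n\sum_{i=1}^nf_i,
$$
where $n\ge2$ and $\mathcal K\subset X$ is a known compact convex set of diameter at most $D$. Fix a minimizer $x^\star$ and let $f^\star=f(x^\star)$. The nodes form a connected undirected graph of diameter $d_{\mathcal G}$. If the graph has a gossip matrix with spectral gap $1-\rho$, then $d_{\mathcal G}=\mathcal O(\log n/\sqrt{1-\rho})$.

We write $\nabla f_i(x)$ for the subgradient returned by the oracle of node $i$, and set $\nabla f:=\frac1n\sum_i\nabla f_i$ and $\nabla h_i:=\nabla f-\nabla f_i$.

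**Assumption 1 (Convexity).** Each $f_i:\mathbb R^d\to\mathbb R$ is convex. For some $\mu\ge0$, we have $f(x)-f^\star\ge\frac\mu2\|x-x^\star\|^2$ on $\mathcal K$.

**Assumption 2 (Smoothness).** There are $L>0$ and $\nu\in[0,1]$ with $\|\nabla f_i(x)-\nabla f_i(y)\|_*\le L\|x-y\|^\nu$ for all $i,x,y$.

Smooth losses have $\nu=1$. Losses that are $G$-Lipschitz have $\nu=0$ and $L=2G$.

**Definition 1 (Similarity).** Let $\mathcal H(x,y)^2:=\frac1n\sum_i\|\nabla h_i(x)-\nabla h_i(y)\|_*^2$. For $\zeta,\Lambda\ge0$, not both zero, the losses are $(\zeta,\Lambda)$-similar if
$$
\mathcal H(x,x^\star)^2\le\zeta^2+\Lambda\,(f(x)-f^\star)\qquad\text{for all }x\in\mathcal K .
$$

**Lemma 1.** *Let $f_i=f_0+\tilde f_i$ and $\nabla f_i=\nabla f_0+\nabla\tilde f_i$, with $f_0$ and all $\tilde f_i$ convex. If every $\tilde f_i$ is $\tilde L$-smooth, the losses are $(0,8\tilde L)$-similar. If every $\tilde f_i$ is $G$-Lipschitz, they are $(4G,0)$-similar.*

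The choice $f_0=0$ covers unrelated losses. In general, the nodes need not know $f_0$, and it may be nonsmooth.

**Definition 2 (UMD Constant).** $\beta=\beta(X)$ is the smallest number such that
$$
\mathbb E\Bigl\|\sum_{t=1}^k\varepsilon_t(\xi_t-\xi_{t-1})\Bigr\|^2\le\beta^2\,\mathbb E\|\xi_k\|^2
$$
for all $k$, all signs $\varepsilon_t\in\{\pm1\}$, and all $X$-valued martingales on finite probability spaces with $\xi_0=0$.

**Remark 1.** Euclidean norms have $\beta=1$, and John's theorem gives $1\le\beta\le\sqrt d$ in general. For $1<p<\infty$, the analogous constant defined with $p$-th moments is $\mathcal O(\max\{p,\frac p{p-1}\})$ for $\ell_p$ (Burkholder, 1984) and for the Schatten-$p$ norm (Randrianantoanina, 2002). Passing to second moments costs an absolute factor (Hytönen et al., 2016, Theorem 4.2.3). Comparing with the exponent $\log d$ and its conjugate, we obtain, for both families and all $1\le p\le\infty$,
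$$
\beta=\mathcal O\bigl(\min\{\max\{p,\tfrac p{p-1}\},\ \log 2d\}\bigr).
$$

**Definition 3 (Mirror Map).** For $2\le q<\infty$, a $(q,\theta)$-mirror map is a differentiable convex function $\omega$ whose Bregman divergence $V(x,y):=\omega(x)-\omega(y)-\langle\nabla\omega(y),x-y\rangle$ satisfies $V(x,y)\ge\|x-y\|^q$ everywhere and $V(x,0)\le\theta^q$ on $\mathbb B$.

Every norm has a $(2,\sqrt d)$-mirror map. For $\ell_p$ and Schatten-$p$ norms with $2\le p<\infty$, the Clarkson–McCarthy inequality shows that $2^p\|\cdot\|^p$ is a $(p,2)$-mirror map. For $p=\infty$, the map for $q=\max\{2,\ln d\}$ works with $\theta=2e$. The mirror map will affect only the number of gradients.

**Evaluation Metric:** We count communication rounds, in which neighbors exchange $\mathcal O(1)$ vectors, and oracle calls per node. Arithmetic on functions that a node already knows is not counted.

## 4. Burkholder Proximal Decentralized Optimization Method

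Consider first two nodes and no constraint. A point $x$ is optimal exactly when, for some $g$, both of the nonnegative quantities
$$
f_1(x)+f_1^*(g)-\langle g,x\rangle\qquad\text{and}\qquad f_2(x)+f_2^*(-g)+\langle g,x\rangle
$$
vanish. Each of them involves only one loss. We therefore let the nodes take turns adding a lower model of their own quantity to a shared function of $(x,g)$.

The bilinear terms are not convex, but they cancel after every two turns. So the regularizer only has to absorb one such term, regardless of the number of rounds. The UMD constant measures the cost of doing so.

**Lemma 2.** *There is a continuous function $\psi:2\mathbb B\times\mathbb R^d\to\mathbb R$ such that:*

1. *$\psi(x,g)+\langle g,x\rangle$ and $\psi(x,g)-\langle g,x\rangle$ are jointly convex;*
2. *$0\le\psi(x,g)\le2\beta(1+\|g\|_*^2)$;*
3. *$\psi(x,g)/\|g\|_*\to\infty$ as $\|g\|_*\to\infty$, uniformly in $x$.*

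*For the $\ell_\infty$ norm, the following function has these properties with $\mathcal O(\log 2d)$ in place of $\beta$:*
$$
\psi(x,g)=\sum_{j=1}^d\Bigl(x_j^2\sqrt{g_j^2+d^{-2}}+13\int_0^{g_j}\operatorname{arsinh}(d\cdot t)\,\mathrm dt\Bigr).\tag{1}
$$

Formula (1) is a signed version of the regularizer of Sherman (2017).

To handle a network, fix a breadth-first spanning tree. Let $\sigma_i=1$ for nodes of even depth and $\sigma_i=-1$ for nodes of odd depth. For a tree edge $e$, let $c_e$ be the number of nodes below $e$. Each tree edge carries a function $\Psi_e$ on $2\mathbb B\times\mathbb R^d$, which its endpoints hold in turn.

We state the method in normalized form: $Q:=\mathcal K\cap\mathbb B$ contains both $0$ and $x^\star$. Put $A_k=k(k+1)/2$.

---

**Algorithm 1** LocalStep$(\phi,w)$ at node $i$

1. With $\gamma:=\sigma_i\sum_{e\ni i}c_eg_e$, find a minimizer $(z,\{g_e\})$ of
$$\sum_{e\ni i}c_e\Psi_e(z,g_e)+w\bigl(\phi(z)+\phi^*(\gamma)-\langle\gamma,z\rangle\bigr).$$
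2. Take multipliers $a\in\partial\phi^*(\gamma)$ and $\{s_e\}$ with $\sum_{e\ni i}c_es_e\in\partial\phi(z)$, such that for each $e\ni i$ the pair $(z,g_e)$ minimizes
$$\Psi_e^+(x,g):=\Psi_e(x,g)+w\langle s_e,x-z\rangle+w\sigma_i\langle g,a-x\rangle.$$
3. Set $\Psi_e\leftarrow\Psi_e^+$ for all $e\ni i$, and return $(a,z)$.

---

**Algorithm 2** BPDO$(T,N,\eta)$ at node $i$

1. Compute $h_i^0=\nabla h_i(0)$ by averaging over the tree. Set $x_i^0=v_i^0=0$ and $\Psi_e=\frac{N^2}T\psi$.
2. For $k=1,\dots,N$:
   - $y_i^k=(A_{k-1}x_i^{k-1}+kv_i^{k-1})/A_k$.
   - $\phi_i^k(x)=\langle\nabla f_i(y_i^k)+h_i^0,x\rangle+\frac\eta kV(x,v_i^{k-1})$ on $Q$, and $+\infty$ elsewhere.
   - For $j=1,\dots,T$: $(a_j,z_j)=\text{LocalStep}(\phi_i^k,k/T)$.
   - $a_i^k=\frac1T\sum_ja_j$ and $v_i^k=\arg\min_{x\in Q}\sum_jV(x,z_j)$.
   - $x_i^k=(A_{k-1}x_i^{k-1}+ka_i^k)/A_k$.
3. Output $\hat x=\frac1n\sum_ix_i^N$.

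*Schedule.* The nodes with $\sigma_i=1$ start. After every $N$ calls to LocalStep, a node sends each $\Psi_e$ across its edge and waits for it to come back.

---

Each $\Psi_e$ equals $\frac{N^2}T\psi$ plus a known multiple of $\langle g,x\rangle$ plus an affine function. Additive constants do not affect the iterates, so a message consists of two vectors.

### 4.1. Convergence Analysis

The proofs of Lemmas 1 and 2 are in Appendix A, and the proof of the next theorem is in Appendix B.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $0,x^\star\in Q$. Let $\kappa=\nu+\frac{1+\nu}q$ and $\eta=LN^{1-\nu}(\theta N^{-1/q})^{1+\nu-q}$. For all integers $T,N\ge1$, Algorithm 2 is well defined, uses at most $2T+4d_{\mathcal G}$ rounds and $N+1$ oracle calls per node, and returns $\hat x\in Q$ with*
$$
f(\hat x)-f^\star\le\frac{4\beta d_{\mathcal G}}T\bigl(1+\mathcal H(0,\hat x)^2\bigr)+\frac{4L\theta^{1+\nu}}{N^\kappa}.
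$$

**Discussion:** The two costs separate. The first term depends on the number of rounds and on $\beta$. The second depends on the number of gradients and on the mirror map.

## 5. Accelerated Burkholder Proximal Decentralized Optimization Method

When $\zeta=0$, the quantity $\mathcal H$ shrinks as the objective approaches $f^\star$. Restarting with a fresh gradient correction therefore turns the $1/T$ rate into an accelerated one.

---

**Algorithm 3** Accelerated-BPDO

**Input:** $x^{(0)}\in\mathcal K$, a bound $\Delta_0\ge f(x^{(0)})-f^\star$, and $0<\epsilon<\Delta_0$. Let $J=\lceil\log_2(\Delta_0/\epsilon)\rceil$.

For $j=0,\dots,J-1$:

1. Set $\Delta=2^{-j}\Delta_0$, $\lambda=\sqrt{\zeta^2+\Lambda\Delta}$ and $r=\min\{D,\sqrt{2\Delta/\mu}\}$, with $r=D$ if $\mu=0$.
2. Set $T=\lceil64\beta d_{\mathcal G}r\lambda/\Delta\rceil$ and $N=\lceil(32L(\theta r)^{1+\nu}/\Delta)^{1/\kappa}\rceil$.
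3. Run BPDO on the losses $x\mapsto f_i(x^{(j)}+rx)/(\lambda r)$ over $(\mathcal K-x^{(j)})/r$, with $\eta$ as in Theorem 1 for the constant $Lr^\nu/\lambda$.
4. Set $x^{(j+1)}=x^{(j)}+r\hat x$.

---

### 5.1. Convergence Analysis

The proof is in Appendix C.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and the losses are $(\zeta,\Lambda)$-similar. Then $f(x^{(J)})-f^\star\le\epsilon$.*

***Convex Case:*** *The numbers of rounds and of oracle calls per node are, respectively,*
$$
\mathcal O\Bigl(d_{\mathcal G}\Bigl(\frac{\beta\zeta D}\epsilon+\beta\sqrt{\frac{\Lambda D^2}\epsilon}+J\Bigr)\Bigr)
\qquad\text{and}\qquad
\mathcal O\Bigl(\Bigl(\frac{32L(\theta D)^{1+\nu}}\epsilon\Bigr)^{1/\kappa}+J\Bigr).
$$

***Quadratic-growth Case:*** *If $\mu>0$, $\zeta=0$ and $\nu=1$, they are*
$$
\mathcal O\Bigl(d_{\mathcal G}\Bigl(1+\beta\sqrt{\frac\Lambda\mu}\Bigr)J\Bigr)
\qquad\text{and}\qquad
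\mathcal O\Bigl(\Bigl(1+\Bigl(\frac{\theta^2L}\mu\Bigr)^{\frac q{q+2}}\Bigr)J\Bigr).
$$

### 5.2. Discussion

**Computational Complexity:** Guzmán & Nemirovski (2015) showed that, on an $\ell_p$ ball with $p\ge2$, every deterministic method making $N\le d$ local oracle calls has worst-case error $\Omega(LD^2/(\bar pN^{1+2/p}))$. Theorem 2 matches this single-machine bound up to the factor $\bar p$ in the error, independently of the network.

**Communication Complexity:** The same bound shows that two nodes making $\mathcal O(1)$ oracle calls per round need $\tilde\Omega(LD^2/\epsilon)$ rounds on a high-dimensional box. By Lemma 1 and Theorem 2, $\mathcal O(\log d\sqrt{LD^2/\epsilon}+J)$ rounds suffice for any two smooth convex losses.

**Limitations:** Definition 1 differs from the second-order similarity $\mathcal H(x,y)\le\delta\|x-y\|$ of Takezawa et al. (2025). Their condition directly gives only $\Lambda\le2\delta^2/\mu$, so Theorem 2 does not recover their Euclidean $\sqrt{\delta/\mu}$ bound. Whether that bound extends to all UMD spaces remains open. Also, we give $\psi$ in closed form only for $\ell_\infty$, and we do not bound the arithmetic cost of LocalStep.

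## 6. Comparison with Lower Bound

In a *protocol*, every node knows its loss completely, has unlimited computing power, and may use shared randomness. In each round it sends at most $b\ge1$ bits to each neighbor. After $R$ rounds, a designated node outputs $\hat x$. Some limit on $b$ is necessary, since otherwise the nodes could send their entire losses. The proof of the next theorem is in Appendix D.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let the network be a path with $n=3\ell$ nodes, let $\mathcal K$ be a ball of diameter $D$, and consider any protocol.*

***General Norms:*** *For every finite-dimensional normed space $X$, there are $k_X,C_X\ge1$ such that, if $R\ge k_Xn$ and $m\ge C_X(R/n)^3\log(Rb)$, then some $G$-Lipschitz convex losses on $\ell_2^m(X)$ force, with probability more than $1/3$,*
$$
f(\hat x)-f^\star\ge c\,\frac{\beta(X)\,d_{\mathcal G}\,GD}R .
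$$

***$\ell_p$ and Schatten Norms:*** *On $\ell_p^m$, and on $m\times m$ matrices with the Schatten-$p$ norm, $1\le p\le\infty$, the same holds with $k_X=1$, an absolute constant $C_X$, and $\beta(X)$ replaced by $1$. If $p\ge2$, some $L$-smooth convex losses force error at least $c\,d_{\mathcal G}^2LD^2/R^2$.*

Applying Definition 2 coordinatewise gives $\beta(\ell_2^m(X))=\beta(X)$. Moreover, the messages of Accelerated-BPDO can be rounded to a number of bits nearly linear in the dimension (Remark 2 in Appendix C). The upper and lower bounds therefore match.

**Corollary 1.** *Fix $X$ and a path with $3\ell$ nodes. For all small $\epsilon$ and all sufficiently large $m$, the optimal number of rounds for $G$-Lipschitz convex losses on a ball of $\ell_2^m(X)$, with $m^2$-bit messages, is*
$$
\Theta\Bigl(\frac{\beta(X)\,d_{\mathcal G}\,GD}\epsilon\Bigr),
$$
*with absolute constants. The same holds for any larger polynomial message length.*

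## 7. Conclusion

Communication and computation depend on different properties of a norm. Gradient complexity depends on uniform convexity, while the optimal $1/\epsilon$ communication rate for Lipschitz losses is characterized by the UMD constant. For smooth losses in $\ell_p$ and Schatten-$p$ norms with $p>2$, this difference lets local steps restore full acceleration in communication, with no similarity assumption and no extra gradients.

## A. Technical Lemmas

**Proof of Lemma 1.** The common part $f_0$ cancels in $\nabla h_i$. By the triangle inequality and Jensen's inequality,
$$
\mathcal H(x,x^\star)^2\le\frac4n\sum_i\|\nabla\tilde f_i(x)-\nabla\tilde f_i(x^\star)\|_*^2 .
$$
In the Lipschitz case this is at most $16G^2$.

In the smooth case, let $\tilde f=\frac1n\sum_i\tilde f_i$. The inequality
$$
\|\nabla\tilde f_i(x)-\nabla\tilde f_i(x^\star)\|_*^2\le2\tilde L\bigl(\tilde f_i(x)-\tilde f_i(x^\star)-\langle\nabla\tilde f_i(x^\star),x-x^\star\rangle\bigr)
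$$
holds in every norm (Nesterov, 2018, Theorem 2.1.5). Optimality of $x^\star$ gives $-\langle\nabla\tilde f(x^\star),x-x^\star\rangle\le f_0(x)-f_0(x^\star)$ on $\mathcal K$. Averaging over $i$ yields $\mathcal H(x,x^\star)^2\le8\tilde L(f(x)-f^\star)$. ∎

**Proof of Lemma 2.** Define
$$
\psi_0(x,g):=\inf\Bigl\{\frac\beta2\mathbb E\bigl(\|x_k\|^2+\|g_k\|_*^2\bigr)-\sum_{t=1}^k(-1)^t\,\mathbb E\langle g_t-g_{t-1},x_t-x_{t-1}\rangle\Bigr\},
$$
where the infimum is over all $k\ge0$ and all martingales $(x_t,g_t)_{t=0}^k$ on finite probability spaces that start at $(x,g)$.

*Bounds.* The choice $k=0$ gives $\psi_0\le\frac\beta2(\|x\|^2+\|g\|_*^2)$.

Let $\tilde x=\sum_t(-1)^t(x_t-x_{t-1})$. By orthogonality of martingale increments, the sum in the definition equals $\mathbb E\langle g_k,\tilde x\rangle$. Apply Definition 2 to the martingale $0,\varepsilon x_0,\dots,\varepsilon x_k$, where $\varepsilon$ is an independent uniform sign. This gives $\mathbb E\|\tilde x\pm x\|^2\le\beta^2\mathbb E\|x_k\|^2$ for both signs, and hence $\mathbb E\|\tilde x\|^2\le\beta^2\mathbb E\|x_k\|^2$. The Cauchy–Schwarz and Young inequalities now give $\psi_0\ge0$.

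*Convexity.* Let $(x,g)=\alpha(x',g')+(1-\alpha)(x'',g'')$ with $\alpha\in[0,1]$. Take nearly optimal martingales for the two endpoints, padded with idle steps to the same length. Build a martingale from $(x,g)$ whose first two steps are an idle step and a jump to one of the endpoints, in either order. Afterwards it follows the martingale of that endpoint.

The later steps keep their parity, while the order of the first two steps decides the sign attached to the jump. Thus, for both signs,
$$
\psi_0(x,g)\le\alpha\psi_0(x',g')+(1-\alpha)\psi_0(x'',g'')\pm\bigl(\alpha\langle g',x'\rangle+(1-\alpha)\langle g'',x''\rangle-\langle g,x\rangle\bigr).
$$
So both functions $\psi_0\pm\langle g,x\rangle$ are convex. They are finite everywhere and hence continuous. Since $\beta\ge1$, the function $\psi:=\psi_0+\frac12\|g\|_*^2$ has all three properties.

*The $\ell_\infty$ norm.* Consider one summand of (1), plus or minus $x_jg_j$, and put $s=\sqrt{g_j^2+d^{-2}}$. The diagonal entries of its Hessian are $2s$ and at least $13/s$. The off-diagonal entry $2x_jg_j/s\pm1$ has absolute value at most $5$ when $|x_j|\le2$. Since $26\ge25$, the Hessian is positive semidefinite. Moreover,
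$$
0\le\psi(x,g)\le4(1+\|g\|_1)+13\|g\|_1\ln(1+2d\|g\|_1)=\mathcal O(\log2d)\,(1+\|g\|_1^2).
$$
Property 3 holds because $\operatorname{arsinh}$ is increasing and unbounded. ∎

**Lemma 3.** *We have $\sum_ec_e\le nd_{\mathcal G}$. For any vectors $\gamma_1,\dots,\gamma_n$ with $\sum_i\gamma_i=0$, there are vectors $g_e$ with*
$$
\sigma_i\sum_{e\ni i}c_eg_e=\gamma_i\ \text{ for all } i,\qquad\sum_ec_e\|g_e\|_*^2\le d_{\mathcal G}\sum_i\|\gamma_i\|_*^2 .
$$

**Proof.** If $e$ joins node $j$ to its parent, let $g_e$ be $\sigma_j$ times the average of the $\gamma_i$ over the subtree rooted at $j$. The first identity follows because adjacent nodes have opposite signs and the $\gamma_i$ sum to zero. By Jensen's inequality, $c_e\|g_e\|_*^2$ is at most the sum of $\|\gamma_i\|_*^2$ over that subtree. Each node lies below at most $d_{\mathcal G}$ edges, which gives both bounds. ∎

## B. Proof of Theorem 1

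Each node makes $NT$ calls to LocalStep, grouped in $T$ turns. This takes $2T$ rounds, and the two averages take $2d_{\mathcal G}$ rounds each. Write $S=N^2/T$.

**Lemma 4.** *Every call to LocalStep is well defined, returns $a,z\in Q$, and increases $\sum_ec_e\min\Psi_e$ by at least $w(\phi(a)-\phi(z))$.*

**Proof.** At all times,
$$
\Psi_e(x,g)=S\psi(x,g)-\tau_e\langle g,x\rangle+\text{affine},
$$
where $\tau_e$ is the total weight $w$ used so far by the even endpoint of $e$, minus that used by its odd endpoint. All nodes use the same sequence of weights, and each weight is at most $N/T$. The even endpoint is between $0$ and $N$ calls ahead. Hence $0\le\tau_e\le S$ before and after every call.

By Lemma 2, $\tilde\Psi_e(x,g):=\Psi_e(x,g)-w\sigma_i\langle g,x\rangle$ is therefore convex. The objective in step 1 equals
$$
\sum_{e\ni i}c_e\tilde\Psi_e(z,g_e)+w\phi(z)+w\phi^*(\gamma).
$$
It is convex, and it attains its minimum because $Q$ is compact and $\psi$ grows superlinearly in $g$.

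Both $\tilde\Psi_e$ and $\phi^*$ are finite near the minimizer, so the subdifferential sum rule applies. It gives $a\in\partial\phi^*(\gamma)\subset Q$ and vectors $s_e$ with
$$
\sum_{e\ni i}c_es_e\in\partial\phi(z),\qquad(-ws_e,\,-w\sigma_ia)\in\partial\tilde\Psi_e(z,g_e).
$$
The second relation says that $(z,g_e)$ minimizes $\Psi_e^+$, so step 2 can be carried out. Finally,
$$
\sum_{e\ni i}c_e\min\Psi_e^+=\sum_{e\ni i}c_e\Psi_e(z,g_e)+w\langle\gamma,a-z\rangle\ge\sum_{e\ni i}c_e\min\Psi_e+w(\phi(a)-\phi(z)),
$$
where we used $\gamma\in\partial\phi(a)$. ∎

**Lemma 5.** *For all $\gamma_1,\dots,\gamma_n$ with $\sum_i\gamma_i=0$,*
$$
\sum_{i=1}^n\sum_{k=1}^N\Bigl(k\langle\nabla f_i(y_i^k)+h_i^0-\gamma_i,\,a_i^k-x^\star\rangle+\eta\|a_i^k-v_i^{k-1}\|^q\Bigr)\le2\beta Sd_{\mathcal G}\Bigl(n+\sum_i\|\gamma_i\|_*^2\Bigr)+n\eta\theta^q .
$$

**Proof.** Take $g_e$ from Lemma 3. For each call, let $i$ be the calling node and put $s=\sum_{e\ni i}c_es_e$. Initially $\Psi_e\ge0$. By Lemma 4, the final functions $\Psi_e$ therefore satisfy
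$$
\begin{aligned}
\sum_{\text{calls}}w(\phi(a)-\phi(z))&\le\sum_ec_e\Psi_e(x^\star,g_e)\\
&=S\sum_ec_e\psi(x^\star,g_e)+\sum_{\text{calls}}w\bigl(\langle s,x^\star-z\rangle+\langle\gamma_i,a-x^\star\rangle\bigr).
\end{aligned}\tag{2}
$$
By Lemmas 2 and 3, the first term on the right is at most $2\beta Sd_{\mathcal G}(n+\sum_i\|\gamma_i\|_*^2)$.

Consider a call with $\phi=\phi_i^k$ and $w=k/T$. Since $\phi-\frac\eta k\omega$ is convex and $s\in\partial\phi(z)$,
$$
\phi(z)+\langle s,x^\star-z\rangle\le\phi(x^\star)-\tfrac\eta kV(x^\star,z).
$$
After moving all call terms in (2) to the left, this call contributes at least
$$
\frac kT\langle\nabla f_i(y_i^k)+h_i^0-\gamma_i,a-x^\star\rangle+\frac\eta T\bigl(V(a,v_i^{k-1})-V(x^\star,v_i^{k-1})+V(x^\star,z)\bigr).
$$

Now sum over the $T$ calls with the same $(i,k)$. Convexity gives
$$
\frac1T\sum_jV(a_j,v_i^{k-1})\ge V(a_i^k,v_i^{k-1})\ge\|a_i^k-v_i^{k-1}\|^q .
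$$
The function $\frac1T\sum_jV(\cdot,z_j)$ is nonnegative, differs from $\omega$ by an affine function, and is minimized over $Q$ at $v_i^k$. Hence $\frac1T\sum_jV(x^\star,z_j)\ge V(x^\star,v_i^k)$. The terms $V(x^\star,v_i^k)$ then telescope over $k$, and $V(x^\star,0)\le\theta^q$ completes the proof. ∎

**Proof of Theorem 1.** Let $t_{ik}=\|a_i^k-v_i^{k-1}\|$, so that $\|x_i^k-y_i^k\|=kt_{ik}/A_k$. Assumption 2 gives
$$
f_i(x_i^k)\le f_i(y_i^k)+\langle\nabla f_i(y_i^k),x_i^k-y_i^k\rangle+\frac L{1+\nu}\Bigl(\frac{kt_{ik}}{A_k}\Bigr)^{1+\nu}.
$$
Multiply by $A_k$, substitute $A_kx_i^k=A_{k-1}x_i^{k-1}+ka_i^k$, and use convexity and $2^\nu\le1+\nu$. This yields
$$
A_kf_i(x_i^k)\le A_{k-1}f_i(x_i^{k-1})+kf_i(x^\star)+k\langle\nabla f_i(y_i^k),a_i^k-x^\star\rangle+LN^{1-\nu}t_{ik}^{1+\nu}.\tag{3}
$$

Put $t_0=\theta N^{-1/q}$ and $e_0=LN^{1-\nu}t_0^{1+\nu}$. Considering $t\le t_0$ and $t>t_0$ separately shows that $LN^{1-\nu}t^{1+\nu}\le e_0+\eta t^q$ for all $t\ge0$. Also $\eta\theta^q=Ne_0$.

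Sum (3) over $i$ and $k$, apply Lemma 5, and divide by $nA_N$. Using $\sum_kka_i^k=A_Nx_i^N$, $S/A_N\le2/T$ and $A_N\ge N^2/2$, we get
$$
\frac1n\sum_i\bigl(f_i(x_i^N)+\langle h_i^0-\gamma_i,x_i^N-x^\star\rangle\bigr)-f^\star\le\frac{4\beta d_{\mathcal G}}T\Bigl(1+\frac1n\sum_i\|\gamma_i\|_*^2\Bigr)+\frac{4L\theta^{1+\nu}}{N^\kappa}.\tag{4}
$$

Choose $\gamma_i=h_i^0-\nabla h_i(\hat x)$. These vectors sum to zero, and $\frac1n\sum_i\|\gamma_i\|_*^2=\mathcal H(0,\hat x)^2$. Since $\sum_i\nabla h_i(\hat x)=0$, we may replace $x^\star$ by $\hat x$ in the inner products of (4). By convexity of each $f_i$,
$$
\frac1n\sum_i\bigl(f_i(x_i^N)+\langle\nabla h_i(\hat x),x_i^N-\hat x\rangle\bigr)\ge f(\hat x)+\frac1n\sum_i\langle\nabla f(\hat x),x_i^N-\hat x\rangle=f(\hat x).
$$
Together with (4), this proves the theorem. ∎

## C. Proof of Theorem 2

We show by induction that $f(x^{(j)})-f^\star\le\Delta=2^{-j}\Delta_0$. Suppose this holds for $j$. Then $\|x^{(j)}-x^\star\|\le r$, so Theorem 1 applies to the rescaled problem. Write $\Delta'=f(x^{(j+1)})-f^\star$. Undoing the scaling gives
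$$
\Delta'\le\frac{4\beta d_{\mathcal G}r\lambda}T\Bigl(1+\frac{\mathcal H(x^{(j)},x^{(j+1)})^2}{\lambda^2}\Bigr)+\frac{4L(\theta r)^{1+\nu}}{N^\kappa}.
$$
The triangle inequality and Definition 1 give
$$
\mathcal H(x^{(j)},x^{(j+1)})^2\le2(\zeta^2+\Lambda\Delta)+2(\zeta^2+\Lambda\Delta')\le\lambda^2\Bigl(4+\frac{2\Delta'}\Delta\Bigr).
$$
By the choice of $T$ and $N$, we obtain $\Delta'\le\frac1{16}(5\Delta+2\Delta')+\frac18\Delta$. This is equivalent to $\Delta'\le\Delta/2$, which completes the induction.

Every stage has $\Delta>\epsilon$. In the convex case, $r\le D$ gives
$$
T\le1+64\beta d_{\mathcal G}D\Bigl(\frac\zeta\Delta+\sqrt{\frac\Lambda\Delta}\Bigr),\qquad N\le1+\Bigl(\frac{32L(\theta D)^{1+\nu}}\Delta\Bigr)^{1/\kappa}.
$$
Since $\kappa\le2$, the nonconstant terms grow by a factor of at least $\sqrt2$ per stage. Summing over the stages proves the first two bounds.

In the quadratic-growth case, $r^2\le2\Delta/\mu$ gives $T\le1+64\beta d_{\mathcal G}\sqrt{2\Lambda/\mu}$ and $N\le1+(64\theta^2L/\mu)^{q/(q+2)}$ in every stage. ∎

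**Remark 2 (Finite Precision).** Use the function $\psi\ge\frac12\|g\|_*^2$ constructed in Appendix A, and write the linear part of $\Psi_e$ as $\langle u,x\rangle+\langle g,v\rangle$. The update rule gives $\|v\|\le2A_N\le2ST$. Comparing the minimizer $(z,g_e)$ of $\Psi_e$ with $(z,0)$ gives $\frac12\|g_e\|_*^2\le2\beta+(1+2T)\|g_e\|_*$. Comparing it with $(z+y,g_e)$ for $y\in\mathbb B$ gives $\|u\|_*\le S(2\beta(1+\|g_e\|_*^2)+\|g_e\|_*)$. So both transmitted vectors have norm polynomial in $\beta,N,T$.

Let the sender round $u$ and $v$ with error at most $\xi$, and let the receiver add $\xi(3+\|g\|_*^2)$ to $\Psi_e$. Each message then increases $\Psi_e$ pointwise, by at most $\xi(6+2\|g\|_*^2)$. Lemma 4 is unchanged, and the right side of (2) grows by at most $2T\xi\sum_ec_e(6+2\|g_e\|_*^2)$. For Lipschitz losses, rounding errors in the two averages enter the final bound linearly. Hence, after doubling $T$ and $N$, inverse-polynomial precision suffices, and each message has $\tilde{\mathcal O}(d)$ bits.

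## D. Proof of Theorem 3

### D.1. Useful Lemmas

In pointer chasing, Alice holds $F_A:[B]\to[B]$ and Bob holds $F_B:[B]\to[B]$. Starting from $w_0^\star=1$, set $w_t^\star=F_A(w_{t-1}^\star)$ for odd $t$ and $w_t^\star=F_B(w_{t-1}^\star)$ for even $t$.

**Lemma 6 (Mao et al., 2025, Theorem 1.2 and Corollary 1.3).** *A randomized protocol with $H-1$ alternating messages, the first from Alice, that computes $w_H^\star\bmod2$ with error probability at most $1/3$ must communicate $\Omega(B/H)$ bits.*

The next lemma spreads the gain of one martingale transform evenly over $H$ steps.

**Lemma 7.** *Let $(\xi_j)_{j=0}^k$ be a martingale in $X$ with $\xi_0=0$, and let $\gamma$ be a random dual vector on the same finite probability space. Put $\alpha_j=\mathbb E\langle\gamma,\xi_j-\xi_{j-1}\rangle$, and suppose $\alpha:=\sum_j(-1)^{j-1}\alpha_j>0$.*

*For each $H\ge1$, there are a finite filtration $(\mathcal F_t)_{t=0}^H$, $\mathcal F_H$-measurable vectors $x$ and $g$, and a number $E\ge\frac\alpha{2(H+k)}$ such that $\|x\|$ and $\|g\|_*$ are distributed as $\|\xi_k\|$ and $\|\gamma\|_*$, and*
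$$
\mathbb E\langle g,\,x-\mathbb E[x\mid\mathcal F_t]\rangle=(-1)^tE\qquad(0\le t<H).
$$

**Proof.** Let $\pi=1/(H+k-\frac32)$. Draw an independent shift $s\in\{1-k,\dots,H-1\}$ with probabilities $\pi_s=\pi$ for $s<H-1$ and $\pi_{H-1}=\pi/2$. Downward induction on $s_0$ gives
$$
\sum_{s\ge s_0}(-1)^s\pi_s=(-1)^{s_0}\frac\pi2\qquad(1-k\le s_0\le H-1).
$$

Put $x=\xi_k$ and $g=(-1)^s\gamma$. For $t<H$, let $\mathcal F_t$ be generated by $s$ and the values $\xi_j$ with $j\le t-s$. Let $\mathcal F_H$ contain all events. Then, for $0\le t<H$,
$$
\mathbb E\langle g,x-\mathbb E[x\mid\mathcal F_t]\rangle=\sum_{j=1}^k\alpha_j\sum_{s\ge t-j+1}(-1)^s\pi_s=(-1)^t\frac{\pi\alpha}2 .
$$
Take $E=\pi\alpha/2$. ∎

We apply Lemma 7 in two settings. In both, $\alpha\ge1/2$.

- **General norms.** Take a martingale with $\mathbb E\|\xi_k\|^2=1$ and a signed transform of $L^2$ norm at least $\beta(X)/2$. By inserting idle steps, we may assume that the signs are $(-1)^{j-1}$. Choose $\gamma$ with $\mathbb E\|\gamma\|_*^2=1$ that attains the norm of this transform. Then $\alpha\ge\beta(X)/2$. Let $k_X=k$ and $Y=\ell_2^m(X)$.
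- **$\ell_p$ norms.** Take $X=\mathbb R$, $k=1$, and let $\xi_1=\gamma$ be a uniform sign. Then $\alpha=1$ and $|x|=|g|=1$. Let $Y$ be $\mathbb R^m$ with the normalized norm $(\frac1m\sum_j|x_j|^p)^{1/p}$, which is isometric to $\ell_p^m$.

The pairing on $Y$ is the average of the $m$ coordinate pairings.

View $[B]^H$, with $B\ge2$, as the leaves of a tree. Let $t(u,w)$ be the length of the common prefix of the leaves $u$ and $w$. Define $E_{uw}=(-1)^{t(u,w)}E$ for $u\ne w$, and $E_{ww}=0$.

**Lemma 8.** *If $m\ge C(H+k)^2H\log B$, where $C$ depends only on $(\xi,\gamma)$, then there are a number $c_0$ and vectors $x_w\in Y$, $g_w\in Y^*$ of norm at most $2$ such that, for all leaves $u,w$,*
$$
|\langle g_u,x_w\rangle-c_0+E_{uw}|\le E/100 .\tag{5}
$$

**Proof.** Label the root with a random atom of $\mathcal F_0$. Label the children of each vertex of depth $t$ with independent random atoms of $\mathcal F_{t+1}$, drawn conditionally on the label of their parent. Each leaf then carries a sample of $(x,g)$. Repeat this independently for each of the $m$ coordinates to obtain $(x_w,g_w)$.

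Two distinct leaves are conditionally independent given the label of their last common ancestor. With $c_0=\mathbb E\langle g,x\rangle$, Lemma 7 therefore gives
$$
\mathbb E\langle g_u,x_w\rangle=\mathbb E\bigl\langle g,\mathbb E[x\mid\mathcal F_{t(u,w)}]\bigr\rangle=c_0-E_{uw}.
$$
Each pairing is an average of $m$ independent bounded variables. In the first setting, so is each squared norm; in the second, all norms equal $1$. Since $E\ge1/(4(H+k))$, Hoeffding's inequality and a union bound over at most $3B^{2H}$ events show that all requirements hold with positive probability. ∎

Fix such vectors, and let $H$ be odd. With the convention $w_0=1$, define
$$
\mathcal K_A=\operatorname{conv}\{x_w:w_t=F_A(w_{t-1})\text{ for all odd }t\},\qquad
\mathcal K_B=\operatorname{conv}\{x_w:w_t=F_B(w_{t-1})\text{ for all even }t\}.
$$
Both sets contain $x_{w^\star}$.

**Lemma 9.** *There is a map from $Y$ to $[B]^H$, independent of $F_A$ and $F_B$, that returns $w^\star$ on every $\hat x$ within distance $E/100$ of both $\mathcal K_A$ and $\mathcal K_B$.*

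**Proof.** Take $y\in\mathcal K_A$ and $y'\in\mathcal K_B$ within distance $E/100$ of $\hat x$. Write them as convex combinations $y=\sum_w\lambda_wx_w$ and $y'=\sum_w\lambda_w'x_w$ of the respective generators.

A leaf $w\ne w^\star$ that appears in $\mathcal K_A$ first differs from $w^\star$ at an even position, so $E_{w^\star w}=-E$. For $\mathcal K_B$, the position is odd and $E_{w^\star w}=E$. By (5),
$$
0.04E\ge\langle g_{w^\star},y-y'\rangle\ge E(1-\lambda_{w^\star})+E(1-\lambda'_{w^\star})-0.02E .
$$
Hence $\lambda_{w^\star}\ge0.94$.

For each leaf $u$, fix a sibling $u'\ne u$, and give $u$ the score $\langle g_u-g_{u'},\hat x\rangle$. Since $H-1$ is even, $E_{u'w}-E_{uw}$ equals $E$ for $w=u$, equals $-E$ for $w=u'$, and vanishes otherwise. By (5) and $\|\hat x-y\|\le E/100$, the score of $u$ is within $0.06E$ of $E(\lambda_u-\lambda_{u'})$. So $w^\star$ scores at least $0.82E$, while every other leaf scores at most $0.12E$. The map returns the leaf with the highest score. ∎

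### D.2. Main Proof

After translating and scaling, $\mathcal K$ is the ball of radius $2$ about the origin of $Y$. Let
$$
\ell'=\lceil\ell/2\rceil,\qquad H=2\lceil R/\ell'\rceil+3\le17R/n,\qquad B=C'HnRb,
$$
where $C'$ is a large absolute integer. Since $k\le R/n$ and $\log B=\mathcal O(\log(Rb))$, the hypothesis on $m$ implies that of Lemma 8. Also $E\ge\alpha n/(36R)$.

Give the first $\ell$ nodes the loss $G\operatorname{dist}(\cdot,\mathcal K_A)$, the last $\ell$ nodes the loss $G\operatorname{dist}(\cdot,\mathcal K_B)$, and the middle nodes the zero loss. Then $f^\star=0$. If $f(\hat x)\le GE/300$, Lemma 9 recovers $w^\star$ from $\hat x$.

Suppose that a protocol reaches this accuracy with probability at least $2/3$ on every such instance. Alice and Bob can simulate it as follows, using shared randomness.

Assume that both know all messages sent so far. Every node is at distance at least $\ell'$ from one of the two end groups. Its messages in the next $\ell'$ rounds are then determined by the past messages and the losses outside that group, so one of the two players can compute them. One message from each player thus advances the simulation by $\ell'$ rounds. At the end, a player who knows the loss of the output node computes $\hat x$, decodes it, and announces $w_H^\star\bmod2$.

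The simulation uses at most $H-1$ alternating messages and $\mathcal O(nRb)$ bits. For large $C'$, this contradicts Lemma 6. So, on some instance, with probability more than $1/3$,
$$
f(\hat x)-f^\star>\frac{GE}{300}\ge\frac{\alpha nG}{10800R}.
$$
Since $D=4$ and $d_{\mathcal G}=n-1$, this proves the Lipschitz bounds for $\ell_2^m(X)$ and $\ell_p^m$.

For smooth losses and $p\ge2$, use the second setting and replace $G\operatorname{dist}$ by $\frac L2\operatorname{dist}_2^2$, where $\operatorname{dist}_2$ is the distance in the normalized Euclidean norm. That norm is at most the norm of $Y$, so these losses are $L$-smooth on $Y$. All $x_w$ and $g_w$ are sign vectors, so Lemma 9 also holds for $\operatorname{dist}_2$. The same simulation gives
$$
f(\hat x)-f^\star>\frac L6\Bigl(\frac E{100}\Bigr)^2=\Omega\Bigl(\frac{Ln^2}{R^2}\Bigr).
$$

Finally, taking the diagonal of a matrix is a linear contraction that maps the Schatten-$p$ ball onto the $\ell_p$ ball. Composing the losses with this map preserves their Lipschitz and smoothness constants and the optimal value. This transfers both bounds to the Schatten norms. ∎
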